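\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand{\vect}{\bm}
\newcommand\Prob{\mathbb{P}}
\newcommand\Exp{\mathbb{E}}
\newcommand\ind{\mathbb{I}}
\newcommand\Bb{\mathbb{B}}
\newcommand\Ac{\mathcal{A}}
\DeclareMathOperator{\Cov}{Cov}
\newcommand\weak{\rightsquigarrow}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}

\begin{document}

\title{A note on the sequential empirical process under strong mixing:
a direct proof by second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential empirical process of a stationary sequence of random vectors has
a Gaussian limit if the strong mixing coefficients are $O(n^{-a})$ for some
$a>1$. The known proof combines Rio's empirical central limit theorem with an
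Ottaviani-type inequality. We give a short proof that needs neither. Tightness
is obtained from Chebyshev's inequality by bisecting dyadic boxes.
\end{abstract}

\section{Introduction}

Consider a strictly stationary sequence $(\vect U_i)_{i\in\Z}$ in $[0,1]^d$ with
standard uniform coordinates. Write $\mu$ for the law of $\vect U_0$ and $C$ for
its distribution function. The object of this note is the sequential empirical
process
\[
  \Bb_n(s,\vect u)=\frac1{\sqrt n}\sum_{i=1}^{\ip{ns}}
  \{\ind(\vect U_i\le \vect u)-C(\vect u)\},\qquad (s,\vect u)\in[0,1]^{d+1}.
\]
We measure dependence by the strong mixing coefficients: $\alpha_0=1/2$ and, for
$r\ge1$, $\alpha_r$ is the supremum of $|\Prob(E\cap E')-\Prob(E)\Prob(E')|$ over
all $p\in\Z$, $E\in\sigma(\vect U_i:i\le p)$ and
$E'\in\sigma(\vect U_i:i\ge p+r)$.

Suppose that $\alpha_n=O(n^{-a})$. For the ordinary empirical process
$\Bb_n(1,\cdot)$, \citet[Theorem~7.3]{Rio00} proved weak convergence whenever
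$a>1$. His proof rests on a Fuk--Nagaev inequality for mixing sequences, which in
turn is derived by coupling. For $\Bb_n$ itself, the strong approximation of
\citet{Dho84} covers $a>d+2$, and \citet{Buc15} reached $a>1$. He starts from
Rio's theorem, establishes an Ottaviani-type inequality under strong mixing, and
applies it twice, once together with tail bounds for Gaussian suprema.
\citet{DKMW26} have recently extended this method to general function classes.
Another way to pass from the ordinary to the sequential process is due to
\citet{VolSha14} and \citet{SchSte24}; it requires moment bounds of order greater
than two for suprema of the ordinary process. In all these approaches to the
passage, uniform control of the ordinary process has to be supplied separately.

Here we prove B\"ucher's theorem directly, and Rio's theorem for
$\Bb_n(1,\cdot)$ comes out as a special case. The idea is to cut a dyadic box in
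two along the time axis. The halves are nearly independent, so second moments
suffice to show that they rarely \emph{both} carry a large increment of $\Bb_n$.
If this never happens, repeated bisection bounds the increment over every box.

Several ingredients are borrowed. Working with the smaller of two adjacent
increments goes back to \citet{Che56}; see also \citet{Bil68} and
\citet{BicWic71}. Dyadic boxes, their grouping into a small number of classes,
and the random signs in Lemma~\ref{lem:var} are modelled on
\citet[Chapter~7]{Rio00}. Gaps of slightly fewer than $\sqrt n$ observations are
also used by \citet{Buc15}. Our contribution is to combine these devices so that
no moment beyond the second is needed.

Only three textbook facts are used without proof. Below, $\weak$ denotes weak
convergence as in \citet{VanWel96}, $\Prob^*$ is outer probability, $\|\cdot\|$
is the maximum norm, and
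$w_\delta(f)=\sup_{\|\vect x-\vect y\|\le\delta}|f(\vect x)-f(\vect y)|$.
\begin{itemize}
\item[(F1)] If $X$ and $Y$ take values in $[-1,1]$ and are measurable with
respect to $\sigma(\vect U_i:i\le p)$ and $\sigma(\vect U_i:i\ge p+r)$,
respectively, then $|\Cov(X,Y)|\le4\alpha_r$
\citep[Theorem~17.2.1]{IbrLin71}.
\item[(F2)] If $\sum_r\alpha_r<\infty$ and $f$ is a bounded real Borel function
with $\Exp f(\vect U_0)=0$, then $n^{-1/2}\sum_{i=1}^nf(\vect U_i)$ is
asymptotically centered normal with variance
$\sum_{i\in\Z}\Cov\{f(\vect U_0),f(\vect U_i)\}$
\citep[Theorem~18.5.4]{IbrLin71}. If this variance is zero, the statement follows
from Chebyshev's inequality.
\item[(F3)] If the finite-dimensional distributions of processes $X_n$ with
bounded paths on $[0,1]^{d+1}$ converge, and
$\lim_{\delta\searrow0}\limsup_n\Prob^*(w_\delta(X_n)>\eps)=0$ for all $\eps>0$,
then $X_n$ converges weakly in $\ell^\infty([0,1]^{d+1})$ to a tight limit
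\citep[Theorems~1.5.4 and~1.5.7]{VanWel96}.
\end{itemize}

\section{Main result}

Put $\Gamma(\vect u,\vect v)=\sum_{i\in\Z}
\Cov\{\ind(\vect U_0\le\vect u),\ind(\vect U_i\le\vect v)\}$.

\begin{theorem}[\citealp{Buc15}]\label{thm}
Assume that $\alpha_n=O(n^{-(1+\eta)})$ with $\eta>0$. Then $\Bb_n\weak\Bb_C$ in
$(\ell^\infty([0,1]^{d+1}),\|\cdot\|_\infty)$, where $\Bb_C$ is tight, centered
and Gaussian, and
$\Cov\{\Bb_C(s,\vect u),\Bb_C(t,\vect v)\}=(s\wedge t)\,\Gamma(\vect u,\vect v)$.
\end{theorem}

This mixing assumption is in force from now on. The letter $K$ stands for
constants that depend only on $d$, $\eta$ and $\sup_n n^{1+\eta}\alpha_n$ and may
change from one occurrence to the next. We fix
\[
  \theta=\eta/(1+\eta),\qquad \gamma=\theta^2/10,\qquad \eps_m=2^{-\gamma m}.
\]

The finite-dimensional distributions are handled in the usual way. For
$0=s_0\le s_1\le\dots\le s_p\le1$, points $\vect u_l\in[0,1]^d$ and reals $c_l$,
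\[
  \sum_{l=1}^pc_l\Bb_n(s_l,\vect u_l)=\sum_{r=1}^pZ_{nr},\qquad
  Z_{nr}=\frac1{\sqrt n}\sum_{ns_{r-1}<i\le ns_r}f_r(\vect U_i),
\]
where $f_r=\sum_{l\ge r}c_l\{\ind(\cdot\le\vect u_l)-C(\vect u_l)\}$. By (F2) and
stationarity, $Z_{nr}$ is asymptotically centered normal with variance
$(s_r-s_{r-1})\sum_{k,l\ge r}c_kc_l\Gamma(\vect u_k,\vect u_l)$. Deleting the
last $\ip{n^{1/4}}$ terms of each $Z_{nr}$ changes it by $O(n^{-1/4})$. After
this deletion, (F1) applied to real and imaginary parts shows that the joint
characteristic function factorizes up to an error
$16p\,\alpha_{\ip{n^{1/4}}}\to0$. Hence $\sum_rZ_{nr}$ is asymptotically centered
normal with variance
$\sum_{k,l}c_kc_l(s_k\wedge s_l)\Gamma(\vect u_k,\vect u_l)$. By the
Cram\'er--Wold device and (F3), Theorem~\ref{thm} now follows from the next lemma.

\begin{lemma}[Modulus of continuity of $\Bb_n$]\label{lem:tight}
Whenever $n^{-1/2}\le\delta\le1/2$,
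\[
  \Prob^*\bigl(w_\delta(\Bb_n)>K\delta^{\gamma/2}\bigr)\le K\delta^{\gamma/2}.
\]
\end{lemma}

\begin{proof}
Choose the integer $q\ge1$ with $2^{-q-1}<\delta\le2^{-q}$, and let $L$ be the
largest integer with $2^{(1-\gamma)L}\le\sqrt n$. Then
\begin{equation}\label{eq:L}
  q\le L,\qquad 2^L\le n,\qquad \sqrt n\,2^{-L}\le2\eps_L.
\end{equation}
In particular, an interval of length $2^{-j}$ with $j\le L$ contains at most
$2n2^{-j}$ of the points $i/n$. Discarding a null set, we assume that all
$\vect U_i$ lie in $(0,1]^d$. Then $\Bb_n(\vect x)=\nu((\vect 0,\vect x])$ for
the random signed measure $\nu$ given by
\[
  \nu(I\times A)=\frac1{\sqrt n}\sum_{i:\,i/n\in I}
  \{\ind(\vect U_i\in A)-\mu(A)\}.
\]

A \emph{box} is a product of $d+1$ dyadic intervals
$(r2^{-k},(r+1)2^{-k}]\subset(0,1]$, not necessarily of equal lengths. Its
\emph{level} is $m$ if its shortest side has length $2^{-m}$. We write a box as
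$I\times A$, where $I$ is the time side, and denote the left and right halves of
$I$ by $I^-$ and $I^+$. A box of level $m$ is \emph{bad} if
\[
  \min\bigl\{|\nu(I^-\times A)|,\,|\nu(I^+\times A)|\bigr\}>2\eps_m .
\]
Let $\rho=\sum_{m\ge q}m^{d+1}\eps_m$, so that $\rho\le K\delta^{\gamma/2}$. By
Lemma~\ref{lem:bad} below, outside an event of probability at most $K\rho$ there
is no bad box with level in $\{q,\dots,L\}$. Fix such an outcome. We show that
$w_\delta(\Bb_n)\le K\rho$.

\emph{Bisection.} Let $R$ be a box of level $m\in\{q,\dots,L\}$. Halve its time
side, keep a half on which $|\nu(\cdot)|$ is largest, and repeat until the time
side has length $2^{-L}$. When this length is $2^{-j}$, the current box has level
$j\vee m$ and is not bad, so the discarded half contributes at most
$2\eps_{j\vee m}$ in absolute value. The last box contributes at most
$2\sqrt n\,2^{-L}\le4\eps_L$. Therefore
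\begin{equation}\label{eq:box}
  |\nu(R)|\le2\sum_{j\ge0}\eps_{j\vee m}+4\eps_L\le Km\eps_m .
\end{equation}

\emph{Chaining.} Let $T_m=(2^{-m}\Z\cap[0,1])^{d+1}$. For $q\le m\le L$,
\begin{equation}\label{eq:grid}
  |\Bb_n(\vect x)-\Bb_n(\vect y)|\le Km^{d+1}\eps_m
  \qquad\text{if }\vect x,\vect y\in T_m,\ \|\vect x-\vect y\|\le2^{-m}.
\end{equation}
Indeed, it suffices to change one coordinate at a time. The difference is then,
up to sign, the $\nu$-measure of the product of one dyadic interval of length
$2^{-m}$ and $d$ intervals of the form $(0,r2^{-m}]$. By binary expansion, each
of the latter is a disjoint union of at most $m$ dyadic intervals of length at
least $2^{-m}$. So the product splits into at most $m^d$ boxes of level $m$, and
\eqref{eq:box} gives \eqref{eq:grid}.

Given $\vect x\in[0,1]^{d+1}$, round its coordinates down to get
$\vect x_m\in T_m$, and up to get $\bar{\vect x}\in T_L$. The functions
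$g(s,\vect u)=n^{-1/2}\ip{ns}C(\vect u)$ and $\Bb_n+g$ are nondecreasing in each
coordinate. As the marginals are uniform,
$g(\bar{\vect x})-g(\vect x_L)\le(d+2)\sqrt n\,2^{-L}\le K\eps_L$ by
\eqref{eq:L}. Thus
\[
  \Bb_n(\vect x_L)-K\eps_L\le\Bb_n(\vect x)\le\Bb_n(\bar{\vect x})+K\eps_L .
\]
Applying \eqref{eq:grid} to the pair $\bar{\vect x},\vect x_L$ and to the pairs
$\vect x_m,\vect x_{m-1}$ for $q<m\le L$, we get
$|\Bb_n(\vect x)-\Bb_n(\vect x_q)|\le K\rho$ for every $\vect x$. Finally, if
$\|\vect x-\vect y\|\le\delta$, then $\|\vect x_q-\vect y_q\|\le2^{-q}$, and
\eqref{eq:grid} with $m=q$ yields
$|\Bb_n(\vect x)-\Bb_n(\vect y)|\le K\rho$.
\end{proof}

\section{Two auxiliary lemmas}

It remains to show that bad boxes are rare. For a finite set $J\subset\Z$ and a
Borel set $A$, put
$S(J,A)=n^{-1/2}\sum_{i\in J}\{\ind(\vect U_i\in A)-\mu(A)\}$.

\begin{lemma}[Variances over a partition]\label{lem:var}
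If the Borel sets $A_1,\dots,A_p$ partition $G$, then
$\sum_{l=1}^p\Exp\,S(J,A_l)^2\le K\mu(G)^\theta\,|J|/n$.
\end{lemma}

\begin{proof}
The left-hand side is the average, over all choices of signs, of the variance of
$n^{-1/2}\sum_{i\in J}f(\vect U_i)$, where $f=\sum_l\pm\ind_{A_l}$. Since
$|f|=\ind_G$, (F1) bounds each of these variances by
\[
  \frac{|J|}n\sum_{r\in\Z}\min\{2\mu(G),4\alpha_{|r|}\}.
\]
The series vanishes if $\mu(G)=0$. Otherwise, splitting it at
$|r|=\mu(G)^{-1/(1+\eta)}$ shows that it is at most $K\mu(G)^\theta$.
\end{proof}

\begin{lemma}[Bad boxes are rare]\label{lem:bad}
Let $m\ge1$ and $2^{(1-\gamma)m}\le\sqrt n$. The probability that some box of
level $m$ is bad is at most $Km^{d+1}\eps_m$.
\end{lemma}

\begin{proof}
There are at most $(m+1)^{d+1}$ choices for the side lengths
$2^{-j},2^{-k_1},\dots,2^{-k_d}$ of a box $I\times A$ of level $m$. So it
suffices to fix these lengths and prove the bound $K\eps_m$. Relabelling the
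coordinates, assume that $k_1$ is the largest of $k_1,\dots,k_d$, so that
$m=j\vee k_1$. The possible sets $A$ form a partition $\Ac$ of $(0,1]^d$. Let
$h=\ip{\theta k_1/2}$, and cut $(0,1]^d$ along the first coordinate into $2^h$
slabs $G$ of equal width. Then $\mu(G)=2^{-h}$, and each slab is a union of
members of $\Ac$ because $h\le k_1$.

Fix $I$, and put $\ell=\lceil\eps_m\sqrt n\,\rceil\ge2^{(1-2\gamma)m}$. Let
$J^+=\{i:i/n\in I^+\}$, and obtain $J^-$ from $\{i:i/n\in I^-\}$ by deleting its
$\ell-1$ largest elements (all of them, if there are fewer). Both sets have at
most $2n2^{-j}$ elements. For each slab $G$, consider the two events
\[
  E_G^\pm=\bigl\{|S(J^\pm,A)|>\eps_m
  \text{ for some }A\in\Ac\text{ with }A\subset G\bigr\}.
\]
The deleted terms contribute at most $(\ell-1)/\sqrt n\le\eps_m$ in absolute
value. Hence, if $I\times A$ is bad, then $E_G^-$ and $E_G^+$ both occur for the
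slab $G$ containing $A$. Chebyshev's inequality and Lemma~\ref{lem:var}, applied
first to one slab and then to the whole cube, give
\[
  \max_G\Prob(E_G^-)\le K2^{-j-\theta h}\eps_m^{-2},\qquad
  \sum_G\Prob(E_G^+)\le K2^{-j}\eps_m^{-2}.
\]
Every index in $J^+$ exceeds every index in $J^-$ by at least $\ell$, so
$\Prob(E_G^-\cap E_G^+)\le\Prob(E_G^-)\Prob(E_G^+)+\alpha_\ell$. Also,
$\alpha_\ell\le K\ell^{-(1+\theta)}$ because $\theta\le\eta$. Summing over the
$2^h$ slabs and the $2^j$ intervals $I$, we find that a bad box with the given
side lengths exists with probability at most
\[
  K2^{-j-\theta h+4\gamma m}+K2^{j+h-(1+\theta)(1-2\gamma)m}.
\]
The first term is at most $K\eps_m$, since
$j+\theta h\ge\theta^2m/2-1=5\gamma m-1$. So is the second, since
$j+h\le(1+\theta/2)m$ and
$(1+\theta)(1-2\gamma)\ge1+\theta-4\gamma\ge1+\theta/2+\gamma$.
\end{proof}

\end{document}
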